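# The Border is Crucial to Multiple-Instance Learning from Overlapping Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter that slides along a sequence, followed by max pooling, is the basic pattern detector of convolutional networks. Learning it from sequence labels is multiple-instance learning with strongly dependent instances. Since 1998, multiple-instance learning has been known to be tractable for independent instances (Blum and Kalai), and as hard as learning DNF for arbitrary ones. We show that independence can be replaced by stationarity and mixing. Every class that is efficiently learnable with one-sided random noise is efficiently learnable from bags that are longer than the dependence range by a polylogarithmic factor. The learner needs one unlabeled instance beyond each end of the bag, which it can generate itself for windows over i.i.d. or Markov tokens.

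For linear filters of width $d$ with a margin, over an arbitrary unknown i.i.d. source, we determine the threshold. Learning to accuracy $\epsilon$ takes polynomial time once the input has length $Cd\log(1/\epsilon)/\log\log(1/\epsilon)$, and is DNF-hard with a small constant in place of $C$. Untying the weights, or removing the border by circular padding, makes the problem DNF-hard even for long inputs.

## 1 Introduction

Many labels say that something happened without saying where. A recording contains a keyword, or a DNA sequence contains a binding site. The usual model applies one detector $h$ to every window $z_j=(x_j,\dots,x_{j+d-1})$ of the input, and outputs

$$y=\max_{1\le j\le k}h(z_j)\in\{0,1\}.$$

This is multiple-instance learning (MIL) [8], with *bag* $z_1,\dots,z_k$. If the instances are i.i.d., Blum and Kalai [3] reduce the problem to learning $h$ with one-sided random noise. If they are arbitrary, it is as hard as learning DNF, even for simple detectors [1, 10]. Sabato and Tishby [17] call the independence assumption "very limiting", and windows show why: neighbors share all but one of their tokens. On which side do such bags fall?

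We start from an idea of Shalev-Shwartz, Shamir and Shammah [18]. Their target is the sum of a hard function of all the patches and a degree-one term in a single patch. The easy term reveals one copy of the filter, and weight sharing supplies the other copies. A max-pooled target has no such term, but we can create one. Let $H_j=h(z_j)$, and let $N_{[a,b]}$ indicate that $H_j=0$ for all $a\le j\le b$. Then

$$N_{[1,k]}-N_{[0,k-1]}=(H_0-H_k)\,N_{[1,k-1]}. \tag{1}$$

The right side has degree one in the two border instances, and the others only contribute a nonnegative weight. On the left, $N_{[1,k]}=1-y$ is observed. Because the weights are shared, $N_{[0,k-1]}$ is the same function of the shifted input. We can therefore learn the filter at the border, and then carry it to the interior.

Section 2 illustrates this on a small example. Section 3 extends the Blum–Kalai theorem to stationary mixing bags. In particular, a max-pooled halfspace filter is learnable in polynomial time under every i.i.d. token distribution, with no margin, when $k/d$ is at least polylogarithmic. Section 4 finds the exact order of the required length for linear filters with a margin. Our results concern one filter sliding along one axis. Sliding along two axes remains open.

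### 1.1 Related Work

For arbitrary bags, Sabato and Tishby [17] bound the sample complexity, and give an algorithm based on a learner that handles adversarial one-sided errors. For halfspaces, such a learner would also yield one for DNF. We need only tolerance to random noise, as in [3].

Guarantees for overlapping convolutions include [11, 12, 14]. They concern linear pooling, under symmetry or alignment conditions on the inputs. Goel, Klivans and Meka [14] observe that one patch disjoint from all others suffices for their update, and Du and Goel [11] use the non-overlapping parts of patches. Brutzkus and Globerson [4] analyze max pooling over disjoint patches containing orthogonal patterns. Malach and Shalev-Shwartz [15] learn local patterns in time exponential in their width. We know of no published polynomial-time learner for a general max-pooled linear filter with overlapping windows, even over uniform bits.

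We borrow several tools. Comparing a one-class sample with an unlabeled sample is the method of positive-unlabeled learning [7]. Lemmas 1 and 2 use the induction of the Lovász local lemma and a standard inclusion–exclusion expansion. Lemma 3 uses a bound on matrix powers due to Gil' [13], which we reprove. Phase 1 follows Novikoff's perceptron argument [16]. Updates orthogonal to the current weights appear in [2], and weighting by the inverse margin is familiar from learning with Massart noise [9].

Our hardness results are reductions from distribution-free learning of DNF. Formulas with $\omega(\log n)$ terms are not learnable in polynomial time, even improperly, under the random $K$-SAT assumption of [5]. The same holds for $\omega(1)$ terms if local pseudorandom generators with polynomial stretch exist [6].

## 2 Demonstration

Let the tokens be fair bits, let $d=2$, and let $h$ fire only on $11$. Let $a_m$ count the $m$-bit strings that avoid $11$. Take a bag with $y=0$, and prepend a fresh bit $x_0$, creating a window $z_0$. Up to normalization of each row, the two leftmost windows have the following distributions.

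| | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| $z_1$, just inside the border | $a_{k-1}$ | $a_{k-1}$ | $a_{k-2}$ | $0$ |
| $z_0$, just outside it | $a_k$ | $a_k$ | $a_{k-1}$ | $a_{k-1}$ |

The reduction of [3] gives $z_1$ the label of its bag. The first row shows why this fails under overlap. The negative instances $00$ and $01$ are equally likely, but not within negative bags, so the noise rate depends on the instance.

The second row has almost the same distortion, because ratios of consecutive Fibonacci numbers converge exponentially fast. Suppose that we label $z_0$ by $1$ and $z_1$ by $0$. Positive instances are then always labeled correctly, and negative ones are mislabeled at an almost constant rate. We next show that this holds for every filter and every mixing source.

## 3 General Filters over Mixing Sources

Let $(z_j)_{j\in\mathbb Z}$ be an unknown stationary process. Its strong mixing coefficient is

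$$\alpha(\ell)=\sup|\mathrm{Cov}(A,B)|,$$

where $A$ is a function of $(z_j)_{j\le0}$, $B$ is a function of $(z_j)_{j\ge\ell}$, and both take values in $[0,1]$. Windows over i.i.d. tokens have $\alpha(d)=0$. Windows over a stationary Markov or hidden Markov source with mixing time $\tau$ have $\alpha(d+t\tau)\le2^{-t}$. No restriction is placed on the dependence between nearby instances.

An example consists of the bag $z_1,\dots,z_k$, its label $y$, and two unlabeled *context* instances $z_0,z_{k+1}$. For a general source, access to context is an assumption. It holds when labeled segments are cut from a longer recording. In two cases the learner can generate the context exactly:

- For i.i.d. tokens, it takes $x_0$ and $x_{k+d}$ from other examples.
- For a Markov chain on an alphabet $\Sigma$, it draws examples $x'$ until $x'_2=x_1$, and sets $x_0=x'_1$. This takes at most $|\Sigma|$ draws in expectation. The other end is symmetric.

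The error of a predictor is the probability that it mislabels a new bag. For $\epsilon\in(0,1/10)$, we say that an algorithm *learns* if its error is at most $2\epsilon$ with probability $1-\delta$. It suffices to give a procedure that, with probability at least $1/2$, produces a candidate of error at most $\epsilon$. One then repeats it $O(\log(1/\delta))$ times and selects a candidate on fresh examples.

### 3.1 Hardness Result: Untied and Circular Architectures

Identity (1) needs shared weights and a border. Neither can be dropped.

**Theorem 1.** *Consider linear threshold filters of width $d$ with inverse polynomial margin, over i.i.d. tokens, with any $k\ge d$. Learning $d$-term DNF reduces in polynomial time to learning either of the following:*

1. *the untied architecture $y=\max_j h_j(z_j)$;*
2. *the shared architecture on $k$ tokens arranged in a cycle.*

The proof is in Appendix A.1.

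### 3.2 Positive Result: Shared Weights with a Border

An algorithm $\mathcal A$ *learns $\mathcal C$ with one-sided noise* if the following holds for every $h\in\mathcal C$, every distribution, and every unknown $\nu\le1/3$. Given $M(\epsilon')$ examples in which each label $0$ is independently flipped with probability $\nu$, it returns, with probability at least $3/4$, a hypothesis that disagrees with $h$ on mass at most $\epsilon'$.

Efficient algorithms of this kind exist for parities and for all classes efficiently learnable by statistical queries [3]. The latter include boxes, decision lists, and halfspaces with no margin [2].

**Theorem 2.** *Let $\mathcal A$ learn $\mathcal C$ with one-sided noise. Put $M=M(\epsilon/(12k))\ge1$ and $\Lambda=\lceil\log_2(100Mk/\epsilon)\rceil$. Suppose that, for some integer $\ell\ge1$,*

$$\alpha(\ell)\le2^{-3\Lambda}\qquad\text{and}\qquad k\ge2^{13}\Lambda^2\ell .$$

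*Then bags labeled by any $h\in\mathcal C$ can be learned with $O(\log(1/\delta))$ calls to $\mathcal A$ and polynomial overhead. The predictor is either the constant $1$, or $\max_j\hat h(z_j)$ for an output $\hat h$ of $\mathcal A$.*

If $\mathcal A$ runs in polynomial time, then $\Lambda$ is logarithmic in the problem parameters. The length condition is optimal up to $O(\Lambda^2)$, since the construction of Theorem 3 is hard with $\ell=d$ and $k=d-2$.

The reduction is the one from Section 2. To produce an example for $\mathcal A$:

1. Draw bags until one has $y=0$, and choose its left or right end uniformly.
2. With probability $1/3$, output the context instance at that end, with label $1$.
3. Otherwise, output the outermost bag instance at that end, with label $0$.

Let $q_m=\mathbb E N_{[1,m]}$, with $q_m=1$ for $m\le0$. If $q_k<\epsilon$, the constant $1$ is accurate. The next two lemmas assume the hypotheses of Theorem 2 and $q_k\ge\epsilon$. The first says that firing is rare on the scale $\ell$.

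**Lemma 1.** *We have $p:=1-q_\ell\le2^{-12}/\Lambda$. Moreover, $q_m\ge q_{m-\ell}/2$ for all $m\le k+1$.*

The second says that an instance next to a long run of negatives barely depends on the length of the run. This does not follow directly from mixing, because the conditioning involves every intermediate position.

**Lemma 2.** *Let $P_m$ be the law of $z_0$ given $N_{[1,m]}=1$. For $\Lambda\ell\le m\le k$,*

$$\mathrm{TV}(P_m,P_k)\le2\cdot2^{-\Lambda}.$$

*The same holds for the law $P'_m$ of $z_{m+1}$ given $N_{[1,m]}=1$.*

The case $m=k-1$ shows that the noise rate is almost constant. The case $m=\Lambda\ell$ transfers accuracy from the border to the interior. The proofs are in Appendix A.2.

## 4 Linear Filters: The Length Threshold

We now determine how long the input must be for a linear filter. Theorem 3 is the negative result and Theorem 4 is the positive one. The algorithm is different, since at these lengths the two ends of a negative bag can be strongly dependent.

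### 4.1 Definitions, Notation

The tokens are i.i.d. from an arbitrary unknown distribution. They have bounded-length encodings, so the support is finite, but no bound depends on its size. The instances are $z_j=\Phi(x_j,\dots,x_{j+d-1})$, for a known, efficiently computable map $\Phi$ into the unit ball of $\mathbb R^n$. For an ordinary filter, $\Phi$ concatenates the tokens, appends a constant and rescales.

Write $h_w(z)=\mathbf 1[\langle w,z\rangle>0]$. The target is $h=h_u$, where $\|u\|=1$ and $|\langle u,z_j\rangle|\ge\gamma$ almost surely. A string is *clean* if $h_u$ fires on none of its windows, and *$w$-silent* if $h_w$ fires on none of them.

Let $J=J(\epsilon)$ be the least positive integer with $4^J/\sqrt{J!}\le\epsilon/16$. By Stirling's formula,

$$J=\Theta\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right),\qquad J!=\epsilon^{-2-o(1)}.$$

### 4.2 Non-degeneracy of Long Clean Strings

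A clean string might have no clean extension, in which case its windows need never appear near the border of a negative bag. The next lemma, proved in Appendix B.1, shows that long clean strings almost always contain a point from which they can be extended.

Let $X_0,X_1,\dots$ be i.i.d. on a finite set, and let $K$ be a $\{0,1\}$-valued function of ordered pairs. A sequence is a *path* if $K=1$ on each consecutive pair.

**Lemma 3.** *Let $\rho(a)=\Pr[(X_1,\dots,X_{16J},a)\text{ is a path}]$. Then*

$$\Pr\big[(X_0,\dots,X_{2J})\text{ is a path, and }\rho(X_i)<(J!)^{-8}\text{ for all }i\le 2J\big]\le\frac{4^J}{\sqrt{J!}}.$$

### 4.3 Exact Update Expressions

If $h_w(z)=h_w(z')=0$, define

$$\psi_w(z,z')=\lambda z-(1-\lambda)z',\qquad\lambda=\frac{|\langle w,z'\rangle|}{|\langle w,z\rangle|+|\langle w,z'\rangle|},$$

with $\lambda=1/2$ when the denominator vanishes. Otherwise set $\psi_w(z,z')=0$. Let $v_w$ be the first of $z_1,\dots,z_k$ on which $h_w$ fires, or $0$ if there is none. The update computed from one example is

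$$g_w=(1-y)\big(\psi_w(z_0,z_k)-\psi_w(z_1,z_{k+1})-v_w\big).$$

It responds to missed detections at the border and to false positives, which we measure by

$$\begin{aligned}
\mathrm{miss}(w)&=\Pr\big[N_{[1,k-1]}=1,\ H_0\ne H_k,\ h_w(z_0)=h_w(z_k)=0\big],\\
\mathrm{fp}(w)&=\Pr\big[y=0,\ h_w(z_j)=1\text{ for some }1\le j\le k\big].
\end{aligned}$$

**Lemma 4.** *For every $w$ and every example, $\|g_w\|\le3$ and $\langle w,g_w\rangle\le0$. Moreover,*

$$\mathbb E\langle u,g_w\rangle\ge\gamma\,\big(\mathrm{miss}(w)+\mathrm{fp}(w)\big).$$

The proof, in Appendix B.2, uses stationarity but no independence.

### 4.4 Hardness Result: Short Inputs

**Theorem 3.** *There is a constant $c>0$ with the following property. If the problem of Section 4.1 can be learned in time $\mathrm{poly}(n,k,1/\gamma,1/\epsilon,1/\delta)$ whenever $k\ge cJ(\epsilon)d$, with any form of predictor, then DNF formulas with $\lceil\log^2n\rceil$ terms over $n$ variables are PAC learnable in polynomial time.*

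The proof, in Appendix B.3, hides the formula at the center of a clean string that cannot be extended. It uses a width $d$ that is polylogarithmic in $1/\epsilon$.

### 4.5 Positive Result: Long Inputs

**Theorem 4.** *If $k\ge4J(\epsilon)d$, the problem of Section 4.1 can be learned in time $\mathrm{poly}(n,k,1/\gamma,1/\epsilon,\log(1/\delta))$, for every token distribution.*

The first phase finds a filter that is accurate at the border. The second builds from it a predictor for whole inputs. Both are proved in Appendix B.4.

### 4.6 Phase 1: Convergence at the Border

Start from $w_1=0$, and set $w_{t+1}=w_t+g_{w_t}$, using a fresh example at each step.

**Theorem 5.** *If $w$ is chosen uniformly from $w_1,\dots,w_T$, then*

$$\mathbb E[\mathrm{miss}(w)+\mathrm{fp}(w)]\le\frac{3}{\gamma\sqrt T}.$$

### 4.7 Phase 2: Gluing

The filter $w$ reliably detects the first firing after a long clean run. We use this to test a new input, by attaching it to a string known to be clean.

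Draw $m$ further examples and store the negative ones. Call a suffix or prefix of an input $x$ *long* if it omits at most $k/2$ tokens. Predict $0$ on $x$ exactly when both of the following hold:

- Some stored string, followed by some long suffix of $x$, is $w$-silent.
- Some long prefix of $x$, followed by some stored string, is $w$-silent.

**Theorem 6.** *Let $k\ge4Jd$. For every fixed $w$, the expected error of this predictor is at most*

$$6mk^2\big(\mathrm{miss}(w)+\mathrm{fp}(w)\big)+\epsilon/8+2e^{-m/(J!)^8}.$$

Take $m=\lceil(J!)^8\ln(16/\epsilon)\rceil$ and $T=\lceil(72mk^2/(\gamma\epsilon))^2\rceil$. Both are polynomial. By Theorems 5 and 6 the expected error is at most $\epsilon/2$, so the error is at most $\epsilon$ with probability at least $1/2$. This proves Theorem 4.

## Appendix A. Proofs of Section 3

### A.1 Proofs of Section 3.1

All our hardness reductions use the same encoding. Let $f$ be a DNF over $\{0,1\}^n$. Let $L_i(a)$ be $1$ minus the number of literals of term $i$ that $a$ violates. This affine function takes integer values in $[1-n,1]$, and equals $1$ exactly when term $i$ is satisfied.

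A token consists of a one-hot type, together with the assignment it carries, if any. The *blank* token is the zero vector. Each position of a linear filter can thus contribute a number depending on the type, plus an affine function of the assignment. We use polynomially bounded integer weights and half-integer thresholds, so the margin is inverse polynomial.

Assignments are independent examples for $f$. In each reduction, the label of every string can be computed from the labels of its assignments. There is also an event, independent of the assignments and of some probability $\pi$, on which the label equals $f(a)$ for one designated assignment $a$. Placing a test assignment in such a string turns error $2\epsilon$ into expected error at most $2\epsilon/\pi$ for $f$.

**Proof of Theorem 1.** For part 1, every token carries an assignment. The token $x_d$ belongs to windows $1,\dots,d$. Let $h_j$ evaluate term $j$ on $x_d$ for $j\le d$, and let $h_j\equiv0$ for $j>d$. Then $y=f(x_d)$ and $\pi=1$.

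For part 2, a token carries an assignment with probability $1/k$, and is otherwise blank. At position $i$ of the filter, an assignment $a$ contributes $2n+L_i(a)\ge n+1$. The threshold is $2n+1/2$. A window with two or more assignments always fires. A window with exactly one, at position $i$, fires if and only if term $i$ is satisfied.

On a cycle, each token occupies each filter position in some window. Hence $y=1$ if two assignments share a window, and otherwise $y$ is the OR of their labels. There is exactly one assignment with probability $\pi=(1-1/k)^{k-1}\ge1/e$. ∎

### A.2 Proofs of Section 3.2

Write $\alpha=\alpha(\ell)$. The hypotheses imply

$$2^{-\Lambda}\le\frac{\epsilon}{100Mk},\qquad\frac{6k^2\alpha}{\epsilon}\le2^{-\Lambda}. \tag{2}$$

**Proof of Lemma 1.** The interval $[1,k]$ contains $t=2^{12}\Lambda^2$ intervals of length $\ell$, separated by gaps of length $\ell$. Applying the definition of $\alpha$ repeatedly,

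$$\epsilon\le q_k\le(1-p)^t+k\alpha\le e^{-pt}+\epsilon/2.$$

Hence $p\le\ln(2/\epsilon)/t\le2^{-12}/\Lambda$.

For $m\le\ell$, the second claim follows from $q_m\ge1-p$. For $\ell<m\le k+1$, stationarity gives

$$q_{m-\ell}-q_m=\mathbb E\big[(1-N_{[1,\ell]})N_{[\ell+1,m]}\big]\le\mathbb E\big[(1-N_{[1,\ell]})N_{[2\ell+1,m]}\big]\le p\,q_{m-2\ell}+\alpha,$$

where $N=1$ on an empty interval. By induction, $q_{m-2\ell}\le2q_{m-\ell}$. Also $\alpha\le\epsilon/4\le q_{m-\ell}/4$. So the right side is at most $q_{m-\ell}/2$. ∎

**Proof of Lemma 2.** We first compare $P_m$ with $P_{m'}$, where $m<m'\le\min(m+\ell,k)$. Split $[1,m]$ into consecutive intervals $I_1,\dots,I_{r-1}$, all of length $\ell$ except that $I_1$ may be shorter. Let $I_r=(m,m']$. Thus $r\ge m/\ell+1$.

Let $F_i$ indicate that $h$ fires somewhere in $I_i$, so that $\mathbb EF_i\le p$. Fix a function $\varphi=\varphi(z_0)$ with values in $[0,1]$, and define

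$$S_i=\prod_{b\le i}(1-F_b),\qquad s_i=\mathbb ES_i,\qquad R_i=\frac{\mathbb E[\varphi S_i]}{s_i},\qquad\Delta_i=|R_i-R_{i-1}|.$$

We have $s_i\ge\epsilon$. Lemma 1 gives $s_i\ge s_{i-1}/2$, and hence $s_i\ge2^{-i}$. Our goal is to bound $\Delta_r$.

Fix $2\le i\le r$ and let $\tilde\varphi=\varphi-R_{i-1}$. Since $\mathbb E[\tilde\varphi S_{i-1}]=0$,

$$s_i\Delta_i=\big|\mathbb E[\tilde\varphi S_i]\big|=\big|\mathbb E[\tilde\varphi S_{i-1}F_i]\big|.$$

Let $G_l=F_{i-l+1}\cdots F_i$. Repeated substitution of $S_b=S_{b-1}-S_{b-1}F_b$ gives

$$S_{i-1}F_i=\sum_{l=1}^{i-2}(-1)^{l-1}S_{i-1-l}G_l+(-1)^iS_1G_{i-1}. \tag{3}$$

For $l\le2$ we have $\mathbb EG_l\le p$. For $l\ge3$ we have $\mathbb EG_l\le\mathbb E[F_{i-l+1}G_{l-2}]\le p\,\mathbb EG_{l-2}+\alpha$. Therefore

$$\mathbb EG_l\le p^{l/2}+2\alpha\le64^{-l}+2\alpha.$$

In the sum in (3), the variables $\tilde\varphi S_{i-1-l}$ and $G_l$ are separated by $I_{i-l}$, which has length $\ell$. Each takes values in an interval of length one, so their covariance is at most $\alpha$ in absolute value. Furthermore,

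$$\big|\mathbb E[\tilde\varphi S_{i-1-l}]\big|=s_{i-1-l}\,|R_{i-1-l}-R_{i-1}|\le\min\Big\{1,\ 2^{l+1}s_i\sum_{b=i-l}^{i-1}\Delta_b\Big\}.$$

Multiply (3) by $\tilde\varphi$, take expectations and divide by $s_i$. This yields

$$\Delta_i\le\sum_{l=1}^{i-2}2\cdot32^{-l}\sum_{b=i-l}^{i-1}\Delta_b+2^i\,64^{-(i-1)}+\frac{3k\alpha}{\epsilon}. \tag{4}$$

Let $\beta=6k\alpha/\epsilon$. We show by induction that $\Delta_i\le2^{-i}+\beta$. Under the induction hypothesis, the double sum in (4), which is empty for $i=2$, is at most

$$\sum_{l\ge1}2\cdot32^{-l}\big(2^{l+1-i}+l\beta\big)\le\tfrac4{15}2^{-i}+\beta/2.$$

The other two terms are at most $2^{-i}/4$ and $\beta/2$, which completes the induction.

As $\varphi$ was arbitrary, $\mathrm{TV}(P_m,P_{m'})\le2^{-m/\ell-1}+\beta$. Passing from $m$ to $k$ in steps of length $\ell$, the last possibly shorter, gives

$$\mathrm{TV}(P_m,P_k)\le2^{-m/\ell}+k\beta\le2\cdot2^{-\Lambda},$$

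by (2). The time-reversed process has the same $\alpha$ and $q_m$, so the claim also holds for $P'_m$. ∎

**Proof of Theorem 2.** We include the constant $1$ among the candidates, so we may assume $q_k\ge\epsilon$. A run draws $\lceil20M/\epsilon\rceil$ bags. By Markov's inequality, it obtains $M$ negative ones with probability at least $0.95$.

*The noise is almost one-sided random noise.* Consider the left end. The instance labeled $1$ has law $P_k$. By stationarity, the instance labeled $0$ has the law of $z_0$ given $N_{[0,k-1]}=1$, which is $P_{k-1}(\cdot\mid h=0)$. Let $\theta=P_k(h=0)=q_{k+1}/q_k$. Lemma 1 gives $\theta\ge1/2$. Hence, by Lemma 2,

$$\mathrm{TV}\big(P_{k-1}(\cdot\mid h=0),\,P_k(\cdot\mid h=0)\big)\le\frac2\theta\,\mathrm{TV}(P_{k-1},P_k)\le8\cdot2^{-\Lambda}.$$

Define an ideal source by replacing the first of these laws with the second, and likewise at the right end. By (2), $M$ real examples and $M$ ideal examples are within total variation $0.08$.

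In the ideal source, positive instances always receive label $1$. Every negative instance receives label $1$ with probability

$$\nu=\frac{1/3}{1/3+2/(3\theta)}=\frac{\theta}{\theta+2}\le\frac13.$$

The rate is the same at both ends, because $P'_k(h=0)=\theta$ too. So the guarantee of $\mathcal A$ applies. The instance distribution of the ideal source dominates $(P_k+P'_k)/6$. Therefore, with probability at least $0.75-0.08-0.05>1/2$, the run returns $\hat h$ such that

$$P_k(\hat h\ne h)+P'_k(\hat h\ne h)\le\frac{\epsilon}{2k}. \tag{5}$$

*Accuracy at the border suffices.* Fix such an $\hat h$. Call an interval of $\Lambda\ell$ positions on which $h$ never fires a *gap*. A fixed interval of this length fails to be a gap with probability at most $\Lambda p\le1/2$. The bag contains $\Lambda$ such intervals separated by $\ell$ positions. Hence it contains no gap with probability at most $2^{-\Lambda}+2\alpha\le2\cdot2^{-\Lambda}$.

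Suppose that the bag contains a gap and is mislabeled. We claim that $\hat h(z_j)\ne h(z_j)$ for some $j$ adjacent to a gap.

- If $y=0$, take any $j$ at which $\hat h$ fires. It has a gap on at least one side, since $k>2\Lambda\ell$.
- If $y=1$, extend the gap to a maximal run of negatives in the bag. Some position adjacent to this run has $h(z_j)=1$, while $\hat h(z_j)=0$.

For fixed $j$, the probability of a disagreement adjacent to a gap is at most $P_{\Lambda\ell}(\hat h\ne h)+P'_{\Lambda\ell}(\hat h\ne h)$. By Lemma 2, (5) and (2), the error is at most

$$2\cdot2^{-\Lambda}+k\Big(\frac{\epsilon}{2k}+4\cdot2^{-\Lambda}\Big)\le\epsilon.\qquad∎$$

## Appendix B. Proofs of Section 4

### B.1 Proofs of Section 4.2

**Proof of Lemma 3.** Let $\mu$ be the law of $X_0$, and let $G$ be the set of points of its support with $\rho(a)<(J!)^{-8}$. We may assume that $G$ is nonempty. For $a,b\in G$, define

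$$A_{ab}=\sqrt{\mu_a}\,K(a,b)\sqrt{\mu_b}.$$

The Frobenius norm of $A$ is at most $1$. With $\sqrt\mu$ restricted to $G$, the probability in the lemma equals $\langle\sqrt\mu,A^{2J}\sqrt\mu\rangle\le\|A^{2J}\|$.

Let $\sigma$ be the spectral radius of $A$. The matrix $A$ is similar to $(\mu_aK(a,b))_{a,b\in G}$. Column $b$ of the $16J$-th power of the latter matrix sums to at most $\rho(b)$. Hence $\sigma^{16J}\le(J!)^{-8}$, so $\sigma^J\le1/\sqrt{J!}$.

By Schur's theorem, $A$ is unitarily similar to a diagonal matrix plus a strictly upper triangular one. Let $V$ be the entrywise absolute value of the triangular part. Its Frobenius norm is at most $1$, and entrywise comparison gives

$$\|A^{2J}\|\le\|(\sigma I+V)^{2J}\|\le\sum_{j=0}^{2J}\binom{2J}{j}\sigma^{2J-j}\|V^j\|.$$

Let $t_j(b)$ be the squared norm of column $b$ of $V^j$. That column is the sum over $a<b$ of $V_{ab}$ times column $a$ of $V^{j-1}$. By Cauchy–Schwarz, $t_j(b)\le t_1(b)\sum_{a<b}t_{j-1}(a)$ for $j\ge2$. Thus, for $j\ge1$,

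$$\|V^j\|^2\le\sum_bt_j(b)\le\sum_{b_1<\dots<b_j}t_1(b_1)\cdots t_1(b_j)\le\frac1{j!}.$$

It follows that $\sigma^{2J-j}\|V^j\|\le1/\sqrt{J!}$ for every $j$. The first factor gives this when $j\le J$, and the second when $j\ge J$. The binomial coefficients sum to $4^J$. ∎

### B.2 Proofs of Section 4.3

**Proof of Lemma 4.** Each of the three vectors in $g_w$ has norm at most $1$. The choice of $\lambda$ makes $\langle w,\psi_w(z,z')\rangle=0$, and by definition $\langle w,v_w\rangle\ge0$. This proves the first two claims.

By stationarity and (1),

$$\begin{aligned}
\mathbb E\big[(1-y)(\psi_w(z_0,z_k)-\psi_w(z_1,z_{k+1}))\big]
&=\mathbb E\big[(N_{[1,k]}-N_{[0,k-1]})\,\psi_w(z_0,z_k)\big]\\
&=\mathbb E\big[N_{[1,k-1]}(H_0-H_k)\,\psi_w(z_0,z_k)\big].
\end{aligned}$$

The last integrand vanishes outside the event defining $\mathrm{miss}(w)$. On that event, it is a convex combination of a positive instance and the negation of a negative instance. Its inner product with $u$ is therefore at least $\gamma$.

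Similarly, $-(1-y)v_w$ vanishes outside the event defining $\mathrm{fp}(w)$. On that event it is the negation of a negative instance, so its inner product with $u$ is at least $\gamma$. ∎

### B.3 Proofs of Section 4.4

**Proof of Theorem 3.** We use the encoding of Appendix A.1. Let $f$ have $d-2$ terms over $n$ variables. For an integer $r\ge0$, set $D=d-1$ and $k=(2r+1)D-1$. An input has $k+D$ tokens.

A token is blank with probability $1-1/(k+D)$. Otherwise it has a uniformly random *level* $\lambda\in\{-r,\dots,r\}$. Tokens of level $0$ also carry an assignment. Define $F(x)=1+2\lambda$ and $G(x)=1-2\lambda$ on a token of level $\lambda$, and $F=G=0$ on blanks. Put $c_j=F(x_j)+G(x_{j+D})$. Window $j$ fires when

$$dn\,c_j+\sum_{\substack{1\le i\le D-1\\ x_{j+i}\text{ has level }0}}L_i(x_{j+i})>\frac12,$$

where $L_i$ is applied to the assignment carried by the token.

*Computing the labels.* If some $c_j\ge1$, then $y=1$, whatever $f$ is. Suppose that $c_j\le0$ for all $1\le j\le k$. Then, for each such $j$:

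- If $x_j$ has level $\lambda\ge0$, then $x_{j+D}$ is nonblank, with level at least $\lambda+1$.
- If $x_{j+D}$ has level $\lambda\le0$, then $x_j$ is nonblank, with level at most $\lambda-1$.

Levels lie in $[-r,r]$, so these chains of implications must leave the bag. A token of level $\lambda\ge0$ at position $s$ must therefore satisfy $s+(r-\lambda)D>k$. One of level $\lambda\le0$ must satisfy $s-(r+\lambda+1)D<1$. Equivalently,

$$\lambda\ge0\ \Rightarrow\ s\ge(r+1+\lambda)D,\qquad\quad\lambda\le0\ \Rightarrow\ s\le(r+1+\lambda)D. \tag{6}$$

Level $0$ can thus occur only at $s^*=(r+1)D$. If it does not occur, then $y=0$.

Suppose it occurs, with assignment $a$. Only the windows $j=s^*-i$ with $1\le i\le D-1$ can fire, and all of them lie in the bag. For these $j$, (6) shows that $x_j$ cannot have a negative level and $x_{j+D}$ cannot have a positive one. Hence $c_j\ge0$, and so $c_j=0$. Window $s^*-i$ then fires exactly when $a$ satisfies term $i$, which gives $y=f(a)$. Every label is therefore computable from examples for $f$.

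*Recovering $f$.* Consider the event that position $(r+1+\lambda)D$ has level $\lambda$ for each $-r\le\lambda\le r$, and all other tokens are blank. On this event $c_1=\dots=c_k=0$, so $y=f(a)$. Its probability is

$$\pi=\Theta\Big(\big((2r+1)(k+D)\big)^{-(2r+1)}\Big).$$

For $r=0$ this is inverse polynomial, which proves the hardness at $k=d-2$ mentioned after Theorem 2.

Now take $d=\lceil\log^2n\rceil+2$, $r=\lceil\log n/\log\log n\rceil$ and $\epsilon=\pi/(2n)$. Then $\log(1/\epsilon)=\Theta(\log n)$, so $J(\epsilon)=\Theta(r)=\Theta(k/d)$. For a small enough absolute constant $c$, the assumed learner applies. It runs in time $\mathrm{poly}(n)$ and predicts $f$ with error at most $1/n$. Smaller errors are obtained by padding with dummy variables. ∎

### B.4 Proofs of Section 4.5

**Proof of Theorem 5.** By Lemma 4, $\|w_{t+1}\|^2\le\|w_t\|^2+9$, so $\|w_{T+1}\|\le3\sqrt T$. Each step uses a fresh example. Hence Lemma 4 also gives

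$$\gamma\sum_{t=1}^T\mathbb E[\mathrm{miss}(w_t)+\mathrm{fp}(w_t)]\le\mathbb E\langle u,w_{T+1}\rangle\le3\sqrt T.$$

Divide by $\gamma T$. ∎

**Proof of Theorem 6.** Probabilities are over the test input $x$ and the $m$ drawn examples. Glue each drawn example, negative or not, before each long suffix of $x$ and after each long prefix. This gives at most $2mk$ strings. Each consists of i.i.d. tokens and has between $k$ and $3k$ windows. Call a glued string *deceptive* if either of the following holds.

(a) Its drawn example is negative, and the string is $w$-silent but not clean.

(b) The string is clean but not $w$-silent.

In case (a), take the firing window closest to the drawn example. The $k$ windows next to it on that side are negative, and $h_w$ fires nowhere. This is a translate of the event defining $\mathrm{miss}(w)$. So (a) has probability at most $3k\,\mathrm{miss}(w)$.

In case (b), cover the windows by three intervals of length $k$. One of them is a negative bag on which $h_w$ fires. So (b) has probability at most $3\,\mathrm{fp}(w)$.

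By a union bound, some glued string is deceptive with probability at most $6mk^2(\mathrm{miss}(w)+\mathrm{fp}(w))$.

*Positive inputs.* Suppose that no string is deceptive and the prediction is $0$. Then a long suffix and a long prefix of $x$ are both clean. Together they contain all windows of $x$, so $y=0$. Thus no positive input is mislabeled unless some string is deceptive.

*Negative inputs.* Let $B=\lfloor k/(4J)\rfloor$. Then $B\ge d$ and $16JB\ge2k\ge k+d-1$. Cut the first $(2J+1)B$ tokens of $x$ into blocks $X_0,\dots,X_{2J}$ of length $B$. The suffix starting at any of these blocks is long, since $2JB\le k/2$.

For blocks $a,b$, let $K(a,b)=1$ if $h_u$ fires on no window of the string $ab$ that starts in $a$. If $y=0$, the blocks of $x$ form a path. By Lemma 3, the probability that $y=0$ and every block has $\rho(X_i)<(J!)^{-8}$ is at most $\epsilon/16$.

Now fix a negative $x$ that has a block with $\rho(X_i)\ge(J!)^{-8}$. Glue a random example before the suffix starting at $X_i$. The example has at most $16JB$ tokens. By the definition of $\rho$, with probability at least $\rho(X_i)$ no window starting in the example fires. In that case the example is negative and the whole glued string is clean. All $m$ examples fail in this respect with probability at most $e^{-m/(J!)^8}$.

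If one succeeds and no string is deceptive, the glued string is $w$-silent, so the first test of the predictor is passed. Reversing all strings gives the same bounds for the second test. Adding the failure probabilities, the expected error is at most

$$6mk^2\big(\mathrm{miss}(w)+\mathrm{fp}(w)\big)+2\Big(\frac{\epsilon}{16}+e^{-m/(J!)^8}\Big).\qquad∎$$
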